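# Lifting two variables suffices for maximal lattice-free triangles, with an application to mixing inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the inequality defined by a maximal lattice-free triangle, it is shown that lifting at most two explicit integer variables and filling in the others always gives an extreme inequality for the two-row mixed integer infinite group relaxation. For triangles of Type 3, all the variables whose lifting alone suffices are listed. Such a variable exists if and only if, for some side, the larger of the distances from the line of that side to the other two integer points of the triangle is at most twice the smaller, or is an integer multiple of it. Finally, it is shown that the $m$-row mixing inequality with equally spaced right-hand sides cannot be made minimal without lifting $\Omega(m/\log m)$ variables.

**Keywords:** mixed integer programs, lifting, lattice-free triangles, mixing inequalities, infinite group relaxations.

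## 1 Introduction

An extreme inequality for the continuous group relaxation can be extended to the integer variables by lifting a few of them exactly and using a fill-in function for the rest. We ask how many variables must be lifted, and which ones, for the outcome to be extreme. We first fix the notation and recall what is known.

Let $I^m=\mathbb R^m/\mathbb Z^m$, let $\mathbb P:\mathbb R^m\to I^m$ be the projection, and let $r\in\mathbb R^m\setminus\mathbb Z^m$. We also write $r$ for $\mathbb P(r)$. The relaxation $MI(I^m,\mathbb R^m,r)$ of Gomory and Johnson [11], [14] consists of the finitely supported $x:I^m\to\mathbb Z_+$ and $y:\mathbb R^m\to\mathbb R_+$ with
$$\sum_u u\,x(u)+\mathbb P\Big(\sum_w w\,y(w)\Big)=r.$$
Setting $x=0$ gives the continuous relaxation. A pair $(\psi,\pi)$ of nonnegative functions is *valid* if all these solutions satisfy $\sum\psi(u)x(u)+\sum\pi(w)y(w)\ge1$. A valid pair is *minimal* if no other valid pair lies pointwise below it. It is *extreme* if it is not the midpoint of two distinct valid pairs.

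Suppose that $m=2$, that $\pi$ is sublinear, and that $P(\pi)=\{\mu\mid\pi(r-\mu)\le1\}$ is a maximal lattice-free triangle. The triangle is of *Type 3* if it contains exactly three integer points, one in the relative interior of each side. Dey and Wolsey [10] showed that the trivial fill-in function $\phi$ is extreme for all other maximal lattice-free triangles, and is not minimal for those of Type 3. The sets for which the trivial fill-in suffices are studied further in [3], [5], [1].

In [9], Dey and Wolsey studied the function $\phi^a$ obtained by lifting one variable $x(a)$ before the fill-in. They gave necessary conditions for its minimality [9, Theorem 8]. For the two-row mixing inequality with $r_1+r_2\le1$, they found one point $a$ that makes it extreme [9, Theorem 23]. Sufficient conditions covering certain Type 3 triangles are given in [10] and by Basu, Dey and Paat [6, Propositions 15 and 17], who call such triangles *one point fixable* and build on the geometric approach of [7]. These conditions do not decide which triangles are one point fixable, or what can be done for the others.

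We settle both questions, with no rationality assumption. Section 2 restates lifting in terms of epigraphs, and Section 3 describes all minimal liftings of a Type 3 triangle. Section 4 determines, for every Type 3 triangle, all the points $a$ for which $\phi^a$ is minimal or extreme (Theorem 11). For some triangles there is no such point. Section 5 shows that two lifted variables always give an extreme inequality (Theorem 14). Section 6 applies the results to two-row mixing inequalities and proves the lower bound for $m$ equally spaced right-hand sides (Theorem 17).

## 2 Lifting and Epigraphs

Let $n=m+1$. Let $W$ be a matrix whose columns $w^1,\dots,w^n$ positively span $\mathbb R^m$, and let $\beta\in\mathbb R^n$ be positive. Define
$$\pi(w)=\min\{\beta\cdot y\mid Wy=w,\ y\ge0\},\qquad \phi(u)=\min\{\pi(w)\mid\mathbb P(w)=u\}.$$
Then $P(\pi)$ is the simplex with vertices $r-w^i/\beta_i$, and $\phi$ is the trivial fill-in function [11], [2]. We assume throughout that $P(\pi)$ is maximal lattice-free, so that $\pi$ is minimal for the continuous relaxation [4].

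The unit vectors are $e^i$ and the all-ones vector is $\mathbf 1$. A strict inequality between vectors is strict in every coordinate.

### 2.1 Lifting followed by fill-in

**Theorem 1** ([14]). *A valid pair $(\psi,\pi')$ is minimal if and only if $\psi$ is subadditive, $\pi'(w)=\lim_{h\downarrow0}\psi(\mathbb P(hw))/h$ for all $w$, and*
$$\psi(u)+\psi(r-u)=1\qquad\forall u\in I^m.\tag{1}$$

We also use three standard facts. Extreme pairs are minimal. Two valid pairs whose midpoint is minimal are both minimal. By Zorn's lemma, every valid pair lies above a minimal one.

Call $\psi:I^m\to\mathbb R_+$ a *lifting* if it is subadditive, $\psi\le\phi$ and $\psi(r)\ge1$. Then $\psi$ is continuous and $(\psi,\pi)$ is valid. If $(\psi,\pi)$ is minimal, then by Theorem 1, $\psi$ is a lifting that satisfies (1). The converse holds because $\pi$ is minimal and every valid $\psi'$ has $\psi'(u)+\psi'(r-u)\ge1$. We call such a function a *minimal lifting*.

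For a lifting $\psi$ and $a\in I^m$, define as in [9]
$$\gamma(\psi,a)=\sup_{k\in\mathbb Z,\,k\ge1}\frac{1-\psi(r-ka)}{k},\qquad \psi^a(u)=\inf_{k\in\mathbb Z_+}\{k\,\gamma(\psi,a)+\psi(u-ka)\}.\tag{2}$$
Since $\psi$ is bounded, $\gamma(\psi,a)\ge0$, and the supremum is attained when it is positive. The function $\psi^a$ is a lifting with $\psi^a\le\psi$ and $\psi^a(a)\le\gamma(\psi,a)$. We write $\phi^{a_1,\dots,a_k}$ for the result of applying (2) to $a_1,\dots,a_k$ in turn, starting from $\phi$.

**Proposition 2.** *If $\theta\le\psi$ are liftings, then $\theta(a)\ge\gamma(\psi,a)$, with equality if and only if $\theta\le\psi^a$.*

*Proof.* The inequality follows from $1\le\theta(r)\le k\theta(a)+\psi(r-ka)$. If equality holds, then $\theta(u)\le k\theta(a)+\psi(u-ka)$ gives $\theta\le\psi^a$. The converse follows from $\psi^a(a)\le\gamma(\psi,a)$. □

In the next result, the passage from minimal to extreme follows the arguments of [8] and [10]. For $k=0$, the equivalence of 1 and 3 is essentially contained in [3].

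**Proposition 3.** *Let $m=2$ and $\psi=\phi^{a_1,\dots,a_k}$. The following are equivalent.*

1. *$(\psi,\pi)$ is minimal.*
2. *$(\psi,\pi)$ is extreme.*
3. *Exactly one minimal lifting lies below $\psi$.*

*Proof.* The implications 2 ⇒ 1 ⇒ 3 are clear.

*1 ⇒ 2.* Let $(\psi,\pi)$ be the midpoint of valid pairs $(\theta^j,\pi^j)$, $j=1,2$. Both are minimal, so each $\pi^j$ is sublinear by Theorem 1. Choose an integer point in the relative interior of each side of $P(\pi)$. These points are not collinear, so they give three linearly independent vectors $y\ge0$ with $\mathbb P(Wy)=r$ and $\beta\cdot y=1$.

For each of these vectors, $\sum_i\pi^j(w^i)y_i\ge1$, and the average over $j$ is at most $1$. Hence $\pi^j(w^i)=\beta_i$. Sublinearity gives $\pi^j\le\pi$, and so $\pi^1=\pi^2=\pi$. Thus $\theta^1,\theta^2$ are liftings.

Put $\psi_l=\phi^{a_1,\dots,a_l}$. If $\theta^1,\theta^2\le\psi_{l-1}$, then $\theta^j(a_l)\ge\gamma(\psi_{l-1},a_l)\ge\psi(a_l)$. Averaging forces equality, so $\theta^1,\theta^2\le\psi_l$ by Proposition 2. By induction $\theta^1,\theta^2\le\psi$, and therefore both equal $\psi$.

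*3 ⇒ 1.* Let $\theta$ be the only minimal lifting below $\psi$. For each $u$, some minimal lifting lies below $\psi^u$, and it must be $\theta$. Hence $\theta(u)=\gamma(\psi,u)$ for all $u$.

Suppose that $\theta\ne\psi$. The zeros of $\theta$ form a proper closed subgroup of $I^2$, which has measure zero. So there is a point $u$ with $\theta(u)<\psi(u)$ such that $\theta$ is positive at $u$, at $u'=r-u$ and at $r-2u$. There are then positive integers $l,l'$ with
$$l\,\theta(u)+\psi(r-lu)=1=l'\theta(u')+\psi(r-l'u').$$
If $l'=1$, then $\psi(u)=\theta(u)$, which is false. If $l=1$, then $\psi(u')=\theta(u')$, and
$$\psi(u)\le(l'-1)\psi(u')+\psi(r-l'u')=1-\theta(u')=\theta(u),$$
which is again false. So $l,l'\ge2$. As $\theta(u)+\theta(u')=1$, we get $\theta(u)=1/2$, $l=2$ and $\psi(r-2u)=0$. This contradicts $\theta(r-2u)>0$. □

In [6], a set is one point fixable if, for some $a$, exactly one minimal lifting takes the least possible value at $a$. By Propositions 2 and 3, a maximal lattice-free triangle has this property if and only if some $\phi^a$ is minimal.

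### 2.2 Epigraphs

The map $y\mapsto(Wy,\beta\cdot y)$ is a linear bijection of $\mathbb R^n$ onto $\mathbb R^m\times\mathbb R$. Let $\rho$ be the preimage of $(r,1)$ and $L$ the preimage of $\mathbb Z^m\times\{0\}$. Write $y\equiv y'$ if $y-y'\in L$. The *epigraph* of a continuous function $\psi$ on $I^m$ is
$$M(\psi)=\{y\in\mathbb R^n\mid\beta\cdot y\ge\psi(\mathbb P(Wy))\}.$$
Let $E$ and $E^*$ be the epigraphs of $\phi$ and of $u\mapsto1-\phi(r-u)$. Then
$$E=L+\mathbb R^n_+,\qquad\operatorname{int}E=L+\{y\mid y>0\},\qquad E^*=\{y\mid\rho-y\notin\operatorname{int}E\}.$$
Every lifting satisfies $E\subseteq M(\psi)\subseteq E^*$ and $\rho\notin\operatorname{int}M(\psi)$.

By analogy with symmetric numerical semigroups, call $M\subseteq\mathbb R^n$ *symmetric* if, for almost every $y$, exactly one of $y$ and $\rho-y$ lies in $M$.

**Proposition 4.** *A set $M$ is the epigraph of a minimal lifting if and only if it is closed and symmetric, contains $E$, and satisfies $M+M\subseteq M$.*

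*Proof.* Let $M$ be a closed, nonempty, proper subset of $\mathbb R^n$ with $M+E\subseteq M$. The function $\psi(u)=\inf\{\beta\cdot y\mid y\in M,\ \mathbb P(Wy)=u\}$ satisfies $\psi(u+u')\le\psi(u)+\phi(u')$. So it is finite and continuous, and $M=M(\psi)$.

Now $E\subseteq M$ means that $\psi\le\phi$, and $M+M\subseteq M$ means that $\psi$ is subadditive. By continuity, symmetry of $M$ means (1). Finally, a bounded subadditive function is nonnegative, so these conditions also give $\psi(0)=0$ and $\psi(r)=1$. □

**Lemma 5.** *Let $\psi$ be a lifting, $\hat a\in\mathbb R^n$, $a=\mathbb P(W\hat a)$ and $\gamma=\gamma(\psi,a)$.*

1. *If $\beta\cdot\hat a=\gamma$ and $k\hat a\in E$ for some integer $k\ge1$, then $M(\psi^a)=M(\psi)+\mathbb Z_+\hat a$.*
2. *If $\beta\cdot\hat a=\gamma$ and $\psi^a$ is minimal, then $k\hat a\in E$ for some integer $k\ge1$.*
3. *If $M(\psi)+\mathbb Z_+\hat a$ is the epigraph of a minimal lifting $\theta$, then $\theta=\psi^a$. If also $\hat a\notin M(\psi)$, then $\beta\cdot\hat a=\gamma$.*

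*Proof.* 1. Here $k\gamma\ge\psi(ka)$. By subadditivity, the infimum in (2) is attained at an integer smaller than $k$, as in [9, Corollary 6]. The formula follows.

2. If $\gamma>0$, this holds because $\phi$ is bounded. If $\gamma=0$, then $\psi^a$ vanishes on the closure of $\mathbb Z_+a$, which is a closed subgroup of $I^m$. An infinite closed subgroup contains $\mathbb P(\mathbb Rw)$ for some $w\ne0$, and Theorem 1 would then give $\pi(w)=0$. So $a$ has finite order $k$, and $k\hat a\in L$.

3. By Proposition 2, $\gamma\le\theta(a)\le\beta\cdot\hat a$. So $M(\psi^a)$ contains $\hat a$ and $M(\psi)$. Thus $\psi^a\le\theta$, and minimality gives equality.

If $\gamma<\beta\cdot\hat a$, then $\hat a\in\operatorname{int}M(\theta)$. Hence $\hat a-\epsilon\mathbf 1=k\hat a+y$ for some $\epsilon>0$, $k\in\mathbb Z_+$ and $y\in M(\psi)$. If $k\ge1$, then $-\epsilon\mathbf 1\in M(\theta)$, contrary to $\theta\ge0$. So $k=0$ and $\hat a\in M(\psi)$. □

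## 3 Minimal Liftings of Type 3 Triangles

In this section and the next, $P(\pi)$ is a Type 3 triangle, and indices of sides and coordinates are taken modulo 3. Let $S_i$ be the side opposite the vertex $r-w^i/\beta_i$, and let $z^i$ be its integer point. Consider the distances from the line of $S_i$ to the other two integer points, and let
$$\kappa_i=\frac{\text{the larger distance}}{\text{the smaller distance}}.$$
These ratios do not depend on the position of $r$ in the triangle.

The map $y\mapsto r-Wy$ identifies $\{y\ge0\mid\beta\cdot y=1\}$ with $P(\pi)$, and $\rho+L$ with $\mathbb Z^2$. The coordinate $y_i$ is proportional to the distance from the line of $S_i$. Let $f^i$ correspond to $z^i$.

Propositions 6 and 8 below are continuous counterparts of Herzog's description of numerical semigroups with three generators [13] and of the familiar L-shaped diagrams of such semigroups.

**Proposition 6.** *Each $\kappa_i$ exceeds 1. Put $t_i=1/(\kappa_i-1)$. The pairs $(w^i,\beta_i)$ can be renumbered and multiplied by positive scalars so that*
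$$f^1=(0,\,1+t_2,\,t_3),\qquad f^2=(t_1,\,0,\,1+t_3),\qquad f^3=(1+t_1,\,t_2,\,0).\tag{3}$$

*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. The integer point $z^j+z^k-z^i$ lies outside the triangle, so $f^j+f^k-f^i$ has a negative coordinate. Hence $f^i_j>f^k_j$ or $f^i_k>f^j_k$.

Thus each $f^i$ is strictly the largest of the three vectors in some coordinate other than $i$. Distinct vectors use distinct coordinates, so this assignment is a 3-cycle. After exchanging two labels if necessary, $f^{i-1}_i>f^{i+1}_i>0$ for all $i$. Now rescale so that $f^{i-1}_i-f^{i+1}_i=1$. □

We assume (3) from now on. This form is preserved by cyclic renumbering. Define
$$v^1=(t_1,-1,0),\qquad v^2=(0,t_2,-1),\qquad v^3=(-1,0,t_3),$$
$$V_d=\Big\{\sum_i\lambda_iv^i\ \Big|\ \lambda\in\mathbb Z^3,\ \sum_i\lambda_i=d\Big\}.$$
Then $f^i=\mathbf 1+v^{i+1}+v^{i+2}$. The convex hull of the $z^i$ contains no further integer point, so their differences generate $\mathbb Z^2$. Therefore
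$$L=V_0,\qquad V_d=dv^1+L,\qquad\rho+L=\mathbf 1+V_2.$$

**Lemma 7.**

1. *If $\lambda\in\mathbb Z^3$ and $\sum_i\lambda_iv^i>-\mathbf 1$, then $\lambda\le0$ or $\lambda\ge\mathbf 1$.*
2. *If $v\in V_1$ and $v<\mathbf 1$, then $v\in\{v^1,v^2,v^3\}$.*

*Proof.* Coordinate $i$ of $\sum_j\lambda_jv^j$ is $t_i\lambda_i-\lambda_{i-1}$. In the first case, $\lambda_i\le0$ therefore implies $\lambda_{i-1}\le0$. In the second, $\lambda_{i-1}\le-1$ implies $\lambda_i\le-1$. Since the $\lambda_i$ sum to 1, none is negative. □

Let $C=[0,1)^3$. Modulo $L$, the region between $E$ and $E^*$ is a copy of this cube.

**Proposition 8.**

1. *For $p\ge0$, we have $v^1+p\in E$ if and only if $p\notin C$.*
2. *If $p,p'\in C$ and $p\equiv p'$, then $p=p'$.*
3. *$E^*$ is the disjoint union of $E$ and $V_1+C$.*

*Proof.* 1. If $p_i\ge1$, then $v^1+p\equiv v^{i-1}+p\ge0$. If $p\in C$ and $v+p\ge0$ for some $v\in V_1$, then $v>-\mathbf 1$, contrary to Lemma 7(1).

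2. Apply Lemma 7(1) to $p-p'\in V_0$.

3. By part 1, it suffices to prove that $E^*=E\cup(v^1+E)$. Part 1 also shows that $\rho-v^1\equiv v^1+\mathbf 1$ is not in $\operatorname{int}E$. Hence $v^1+E\subseteq E^*$.

For the other inclusion, let $y\notin E$. Among the $y'\equiv y$ with $y'_1,y'_2\ge0$, choose one with $y'_3$ largest. This is possible because $L$ projects onto a full lattice in the first two coordinates and $\beta\cdot y'$ is fixed. Since $y\notin E$, we have $y'_3<0$. Subtracting any of the lattice vectors
$$v^1-v^3=(1+t_1,-1,-t_3),\qquad v^2-v^1=(-t_1,1+t_2,-1),\qquad v^2-v^3=(1,t_2,-1-t_3)$$
increases the third coordinate. So $y'_1<1+t_1$ and $y'_2<1+t_2$, and moreover $y'_1<1$ or $y'_2<t_2$.

It follows that $y'\le\mathbf 1+v^2$ or $y'\le f^3$, and so $\rho-y\in(v^1+E)\cup E$. The points $\rho-y$ with $y\notin E$ are dense in $E^*$, and this union is closed. □

Call $U\subseteq C$ an *up-set* if it is relatively closed in $C$ and $(U+\mathbb R^3_+)\cap C=U$. Borrowing a term from plane partitions [15], call it *self-complementary* if, for almost every $p\in C$, exactly one of $p$ and $\mathbf 1-p$ lies in $U$. Put
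$$M_U=E\cup(V_1+U).$$

**Lemma 9.** *The map $U\mapsto M_U$ is a bijection from the up-sets onto the closed sets $M$ with $E\subseteq M\subseteq E^*$ and $M+E\subseteq M$. The set $M_U$ is symmetric if and only if $U$ is self-complementary.*

*Proof.* The first statement follows from Proposition 8, the inverse map being $M\mapsto\{p\in C\mid v^1+p\in M\}$. Up to null sets, the map $y\mapsto\rho-y$ exchanges $E$ with the complement of $E^*$. It also sends $V_1+p$ to $V_1+(\mathbf 1-p)$. This gives the second statement. □

**Theorem 10.** *For a Type 3 triangle, the epigraphs of the minimal liftings are exactly the sets $M_U$, where $U$ is a self-complementary up-set such that*
$$p+p'+p''+v^i\not<\mathbf 1\qquad\forall p,p',p''\in U,\ \forall i\in\{1,2,3\}.\tag{4}$$

*Proof.* By Proposition 4 and Lemma 9, we may assume that $M_U=M(\psi)$ with $\psi$ satisfying (1). We must show that subadditivity is equivalent to (4).

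By (1), subadditivity fails exactly when $\psi(u)+\psi(u')+\psi(u'')<1$ for some $u+u'+u''=r$. Equivalently, $\rho-y-y'-y''\in\operatorname{int}E$ for some $y,y',y''\in M_U$. If one of these points, say $y''$, lies in $E$, then $\rho-y\in\operatorname{int}M_U$, contrary to (1). So all three lie in $V_1+U$. The condition then says that $p+p'+p''+v<\mathbf 1$ for some $p,p',p''\in U$ and $v\in V_1$. By Lemma 7(2), $v$ is one of the $v^i$. □

## 4 Necessary and Sufficient Conditions for One Lifted Variable to Suffice

Call the side $S_i$ *admissible* if $\kappa_i\le2$ or $\kappa_i$ is an integer, and put $J_i=\lceil\kappa_i\rceil-1$. For an admissible side, either $J_i=1$ and $t_i\ge1$, or $t_i=1/J_i$. For each admissible side and each integer $q$ with $1\le q<\kappa_{i+1}$, define
$$\hat a^{iq}=\frac{J_i+(J_i+1)\,t_{i+1}}{qJ_i+1}\,e^{i+1}-\frac1q\,e^{i+2},\qquad a^{iq}=\mathbb P(W\hat a^{iq}).\tag{5}$$

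**Theorem 11.** *Let $P(\pi)$ be a Type 3 triangle, normalized as in (3), and let $a\in I^2$. Then $(\phi^a,\pi)$ is minimal for $MI(I^2,\mathbb R^2,r)$ if and only if it is extreme, and this happens if and only if $a$ is one of the points $a^{iq}$. These points are distinct. For $a=a^{iq}$, the lifting coefficient is $\gamma=\beta\cdot\hat a^{iq}$, and*
$$\phi^a(u)=\min\{k\gamma+\phi(u-ka)\mid k=0,1,\dots,qJ_i\}.$$
*In particular, a Type 3 triangle is one point fixable if and only if it has an admissible side.*

When $J_i=q=1$, the corresponding up-set is half of the cube. This case contains the inequality of [9], and we claim no novelty for sufficiency in this case (see also [10], [6]).

By cyclic symmetry it is enough to describe the case $i=1$. Write $J=J_1$ and
$$\eta=\frac{1-(q-1)t_2}{qJ+1},\qquad p^1=\Big(0,\ J\eta,\ 1-\frac1q\Big).\tag{6}$$
The condition $q<\kappa_2$ means that $\eta>0$, and a direct computation gives $\hat a^{1q}=v^2+p^1$.

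**Proposition 12.** *If $S_1$ is admissible, $1\le q<\kappa_2$ and $\hat a=\hat a^{1q}$, then $\hat a\notin E$ and $(qJ+1)\hat a\in E$. Moreover, $E+\mathbb Z_+\hat a$ is the epigraph of a minimal lifting.*

*Proof.* For integers $0\le l<J$ and $1\le k\le q$, let
$$p^{lq+k}=(lq+k)\,p^1+l\,v^1+\big(l(q-1)+k-1\big)v^2.\tag{7}$$
The coefficients of $v^1$ and $v^2$ sum to $lq+k-1$, so $(lq+k)\hat a\equiv v^1+p^{lq+k}$. Using $qJ\eta+(q-1)t_2=1-\eta$ and $lt_1=l/J$, we obtain
$$p^{lq+k}=\Big(\frac lJ,\ h(l,k),\ 1-\frac kq\Big),\qquad h(l,k)=kJ\eta+(k-1)t_2-l\eta.$$
The function $h$ decreases in $l$ and increases in $k$. Its values lie between $h(J-1,1)=\eta$ and $h(0,q)=1-\eta$. So all these points belong to $C$, and in particular $\hat a\notin E$. Next,
$$(qJ+1)\hat a\equiv p^{qJ}+p^1+v^1+v^3=\Big(Jt_1-1,\ 0,\ t_3+1-\frac1q\Big)\ge0.$$
Hence $M=E+\mathbb Z_+\hat a$ is the union of the sets $k\hat a+E$ with $0\le k\le qJ$. It is closed, and closed under addition. By Proposition 8 it equals $M_U$, where $U$ is the up-set generated by $p^1,\dots,p^{qJ}$.

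Divide $C$ into the cells
$$\frac lJ\le p_1<\frac{l+1}J,\qquad 1-\frac kq\le p_3<1-\frac{k-1}q.$$
By the monotonicity of $h$, a point of cell $(l,k)$ lies in $U$ exactly when $p_2\ge h(l,k)$. Up to boundaries, $p\mapsto\mathbf 1-p$ exchanges the cells $(l,k)$ and $(J-1-l,\,q+1-k)$. Also
$$h(l,k)+h(J-1-l,\,q+1-k)=(qJ+1)\eta+(q-1)t_2=1.$$
So $U$ is self-complementary, and Lemma 9 and Proposition 4 apply. □

**Proposition 13.** *If $\phi^a$ is minimal, then $a$ is one of the points $a^{iq}$.*

*Proof.* Choose $\hat a$ with $\mathbb P(W\hat a)=a$ and $\beta\cdot\hat a=\gamma(\phi,a)\ge0$. By Lemma 5, there is a least positive integer $N+1$ with $(N+1)\hat a\in E$, and
$$M:=M(\phi^a)=\bigcup_{k=0}^N(k\hat a+E).$$
Since $E=M_\emptyset$ is not symmetric, $N\ge1$. For $1\le k\le N$ we have $k\hat a\in E^*\setminus E$, so $k\hat a\equiv v^1+p^k$ for a unique $p^k\in C$. The up-set $U$ generated by $p^1,\dots,p^N$ satisfies $M=M_U$ and is self-complementary.

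We show that, after a cyclic renumbering, $S_1$ is admissible and $p^1$ has the form (6) with $\eta>0$.

**Claim 1.** *For $1\le k,l\le N$:*

- *(a) $p^k\ge p^l$ only if $k=l$;*
- *(b) $p^k+p^l\not<\mathbf 1$;*
- *(c) if $k+l\le N$, then $p^{k+l}=p^k+p^l+v^i$ for some $i$.*

If $p^k\ge p^l$, then $(k-l)\hat a\in E$, and the choice of $N$ excludes $k>l$. If $k<l$, then $\beta\cdot(p^k-p^l)=(k-l)\,\beta\cdot\hat a\le0$. So $p^k=p^l$, and we are in the previous case with $k$ and $l$ exchanged. This proves (a).

If (b) fails, then both $p$ and $\mathbf 1-p$ lie in $U$ throughout the open box $p^k<p<\mathbf 1-p^l$. Part (c) is Lemma 7(2) applied to $p^{k+l}-p^k-p^l\in V_1$.

**Claim 2.** *Suppose that $p^N_i>0$. Then, for some $l$, coordinate $i$ of $p^N+p^l$ equals 1 and the other two coordinates are less than 1. Moreover, $y_i=0$ for every $y\ge0$ with $y\equiv(N+1)\hat a$.*

Consider the points $p$ near $p^N$ with $p_i<p^N_i$ and $p_j>p^N_j$ for $j\ne i$. They form an open subset of $C$, and by (a) they are not in $U$. So there is a sequence of them tending to $p^N$ with $\mathbf 1-p\in U$. Along a subsequence, $p+p^l\le\mathbf 1$ for one fixed $l$. Hence $p^N_j+p^l_j<1$ for $j\neq i$, and $p^N_i+p^l_i\le1$. Equality holds by (b).

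Let $f=\mathbf 1-p^N-p^l$. Then $f\equiv\rho-(N+l)\hat a$, so $\rho\equiv(l-1)\hat a+y+f$. If $y_i>0$, then $y+f>0$ and $\rho\in\operatorname{int}M$, which is impossible. This proves the claim.

By (b), $p^N\ne0$. There are two cases.

**Case 1: $p^N$ has exactly one positive coordinate.** Renumber cyclically so that it is the second.

For $k<N$, write $p^N=p^k+p^{N-k}+v^i$. Coordinate $i$ of the right-hand side is positive, so $i=2$. Comparing first coordinates gives $p^k_1=0$ for all $k$. In the relation $p^{k+1}=p^k+p^1+v^i$ we must then have $v^i_1=0$, so again $i=2$. Thus
$$p^k=kp^1+(k-1)v^2\qquad(1\le k\le N).$$
From $p^N_3=0$ we get $p^1_3=1-1/N$.

The second coordinates increase with $k$. By (b), $p^N_2+p^1_2\ge1$, while Claim 2 gives $p^N_2+p^l_2=1$ for some $l$. Hence $p^N_2+p^1_2=1$, that is,
$$p^1_2=\frac{1-(N-1)t_2}{N+1}.$$
This number is positive because $p^N_2<1$. Finally,
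$$(N+1)\hat a\equiv v^1+(p^N+p^1+v^1)=v^1+(t_1,\,0,\,1-1/N).$$
This point is in $E$, so $t_1\ge1$ by Proposition 8(1). We have obtained (6) with $J=1$ and $q=N$.

**Case 2: $p^N$ has at least two positive coordinates.** Renumber cyclically so that $p^N_1,p^N_2>0$.

By Claim 2, $(N+1)\hat a\equiv ce^3$ for some $c\ge0$. Also $c<1+t_3$, since otherwise the vector $ce^3+v^2-v^3=(1,\,t_2,\,c-1-t_3)$ would contradict Claim 2. For each $k$ there is an integer vector $\lambda$ with sum 2 such that
$$p^k+p^{N+1-k}=ce^3-\sum_i\lambda_iv^i=(\lambda_3-t_1\lambda_1,\ \lambda_1-t_2\lambda_2,\ c+\lambda_2-t_3\lambda_3).$$
This vector lies in $[0,2)^3$, which determines $\lambda$ as follows.

- If $\lambda_2\le-1$, then $t_3\lambda_3\le c-1<t_3$. So $\lambda_3\le0$ and then $\lambda_1\le0$, and the sum is negative.
- If $\lambda_2\ge1$, then $\lambda_1\ge1$ and then $\lambda_3\ge1$, and the sum is at least 3.
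- So $\lambda_2=0$ and $\lambda_1\ge0$. The first coordinate is 2 if $\lambda_1=0$, and is negative if $\lambda_1\ge2$.

Therefore $\lambda=(1,0,1)$, and
$$p^k+p^{N+1-k}=(1-t_1,\ 1,\ c-t_3)\qquad(1\le k\le N).\tag{8}$$
In particular $c\ge t_3>0$, so $p^N_3=0$ by Claim 2. Now (8) gives $p^k_3\le c-t_3=p^1_3$ and $p^k_2>0$ for all $k$.

Consider the relation $p^{k+1}=p^k+p^1+v^i$ for $k<N$. Its third coordinate must lie in $[0,p^1_3]$. This excludes $i=3$. It forces $i=2$ when $p^k_3>0$, and $i=1$ when $p^k_3=0$.

Let $q$ be the least index with $p^q_3=0$. Then $p^1_3=1-1/q$, the third coordinates repeat with period $q$, and they vanish exactly at the multiples of $q$. Hence $N=qJ$ for a positive integer $J$, and (7) holds. In particular $p^k_1\ge p^1_1$ for all $k$.

Since every $p^k_2$ is positive, $U$ contains no point near $(1,0,1)$. Being self-complementary, it contains points arbitrarily close to $(0,1,0)$. So some $p^k_1$ is zero, and hence $p^1_1=0$.

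Put $\eta=1-p^q_2=1-qp^1_2-(q-1)t_2$, which is positive. By (7),
$$p^N=\big((J-1)t_1,\ 1-J\eta,\ 0\big).$$
Equation (8) with $k=1$ now gives $Jt_1=1$ and $p^1_2=J\eta$. Thus $\kappa_1=J+1$, so $S_1$ is admissible with $J_1=J$. Substituting $p^1_2=J\eta$ into the definition of $\eta$ gives (6). □

*Proof of Theorem 11.* Minimality and extremality agree by Proposition 3. Necessity is Proposition 13. Sufficiency, the value of $\gamma$ and the formula for $\phi^a$ follow from Proposition 12 and Lemma 5(3).

For distinctness, the point $a^{iq}$ determines $\gamma$, hence the class of $\hat a^{iq}$ modulo $L$, and hence the corresponding point $p\in C$. By (6), $i$ is the only index with $p_i=0<p_{i+1}$, and $p_{i+2}=1-1/q$ determines $q$. □

## 5 Lifting Two Variables

The next construction needs no condition on the ratios $\kappa_i$.

**Theorem 14.** *Let $P(\pi)$ be any Type 3 triangle, normalized as in (3). Let $t=t_1$, $J=\lceil1/t\rceil$ and*
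$$\hat b=\Big(\frac{1+t}J,\ -\frac1J,\ 0\Big),\qquad\hat c=\Big(t,\ -\frac1{2J},\ 0\Big),\qquad b=\mathbb P(W\hat b),\qquad c=\mathbb P(W\hat c).$$
*Then $(\phi^{b,c},\pi)$ is extreme for $MI(I^2,\mathbb R^2,r)$, and*
$$\phi^{b,c}(u)=\min\big\{\beta\cdot(l\hat b+\varepsilon\hat c)+\phi(u-lb-\varepsilon c)\ \big|\ l\in\{0,\dots,J-1\},\ \varepsilon\in\{0,1\}\big\}.\tag{9}$$

*Proof.* Let $s=(1+t)/J-t$. Since $(J-1)t<1\le Jt$, we have $0<s\le t$. Put $M=E+\mathbb Z_+\hat b+\mathbb Z_+\hat c$.

**Claim 1.** *$M$ is the epigraph of a minimal lifting $\theta$, given by the right-hand side of (9).*

We have
$$J\hat b=v^1+e^1\equiv v^3+e^1=t_3e^3\in E,\qquad 2\hat c=\hat b+(t-s)e^1\in\hat b+E.$$
So $M$ is the union of the sets $l\hat b+\varepsilon\hat c+E$ with $0\le l<J$ and $\varepsilon\in\{0,1\}$. It is therefore closed, and it is the epigraph of the right-hand side of (9). By definition it is closed under addition.

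For $k=2l+\varepsilon$, put $\xi_k=l(s+t)+(\varepsilon-1)t$. Then
$$l\hat b+\varepsilon\hat c=v^1+\Big(\xi_k,\ 1-\frac k{2J},\ 0\Big).$$
Here $0=\xi_1<\xi_2<\dots<\xi_{2J}=1$, and the successive differences are $s,t,s,\dots,t,s$. In particular $\xi_k+\xi_{2J+1-k}=1$.

Thus $M=M_U$, where a point of the slab $\xi_k\le p_1<\xi_{k+1}$, $1\le k<2J$, lies in $U$ exactly when $p_2\ge1-k/(2J)$. Up to boundaries, $p\mapsto\mathbf 1-p$ exchanges slabs $k$ and $2J-k$, and their thresholds sum to 1. So $U$ is self-complementary, and the claim follows from Lemma 9 and Proposition 4.

**Claim 2.** *$\gamma(\phi,b)=\beta\cdot\hat b$.*

By Proposition 2, $\gamma(\phi,b)\le\theta(b)\le\beta\cdot\hat b$. On the other hand,
$$\rho-J\hat b\equiv f^1-t_3e^3=(0,\,1+t_2,\,0)\in E.$$
Hence $\phi(r-Jb)\le1-J\,\beta\cdot\hat b$, and the term $k=J$ in (2) gives the reverse inequality.

By Claim 2 and Lemma 5(1), $M(\phi^b)=E+\mathbb Z_+\hat b$. Lemma 5(3), applied to $\phi^b$ and $\hat c$, gives $\theta=\phi^{b,c}$. Extremality follows from Proposition 3. □

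Together with the result of [10] for triangles that are not of Type 3, this determines the number of variables to be lifted.

**Corollary 15.** *Let $P(\pi)$ be a maximal lattice-free triangle. The least $k$ for which some $(\phi^{a_1,\dots,a_k},\pi)$ is extreme equals*

- *0 if the triangle is not of Type 3;*
- *1 if it is of Type 3 and some $\kappa_i$ is at most 2 or is an integer;*
- *2 otherwise.*

*In particular, this number does not depend on the position of $r$ in the interior of the triangle.*

The last case occurs. Consider the triangle
$$2\mu_1+5\mu_2\ge0,\qquad5-5\mu_1-3\mu_2\ge0,\qquad2+3\mu_1-2\mu_2\ge0.$$
Its vertices are $\frac1{19}(25,-10)$, $\frac1{19}(4,25)$ and $\frac1{19}(-10,4)$. Its only integer points are $(0,0)$, $(1,0)$ and $(0,1)$. On these points each of the three affine functions takes the values $0$, $2$ and $5$ in some order, so $\kappa_1=\kappa_2=\kappa_3=5/2$. Neither this triangle nor any Type 3 triangle sufficiently close to it is one point fixable.

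## 6 Mixing Inequalities

### 6.1 Two rows

Let $0<r_1<r_2<1$. The two-row mixing inequality of Günlük and Pochet [12] corresponds to
$$w^1=(1,1),\qquad w^2=(-1,0),\qquad w^3=(0,-1),\qquad\beta=\tfrac1D(1-r_2,\ r_1,\ r_2-r_1),$$
where $D=(r_2-r_1)(1-r_2)+r_1(1-r_1)$. Its triangle is of Type 3 [9], [6]. Before rescaling, the integer points $(1,1)$, $(0,1)$ and $(0,0)$ give
$$f^1=(0,\,1-r_1,\,1-r_2),\qquad f^2=(r_1,\,0,\,1+r_1-r_2),\qquad f^3=(r_2,\,r_2-r_1,\,0).$$
Multiplying the three pairs $(w^i,\beta_i)$ by $r_2-r_1$, $1-r_2$ and $r_1$ respectively gives (3), with
$$t_1=\frac{r_1}{r_2-r_1},\qquad t_2=\frac{r_2-r_1}{1-r_2},\qquad t_3=\frac{1-r_2}{r_1}.$$
Since $t_1t_2t_3=1$, some $t_i$ is at least 1. This explains why one variable always suffices for these triangles, and Theorem 11 lists all the possible choices.

The hypothesis $r_1+r_2\le1$ of [9] says precisely that $t_3\ge1$. Since $\kappa_1=r_2/r_1$, taking $i=3$ in (5) gives the following family.

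**Corollary 16.** *Let $\pi$ be the two-row mixing inequality, with $0<r_1<r_2$ and $r_1+r_2\le1$. For every integer $q$ with $1\le q<r_2/r_1$, the pair $(\phi^a,\pi)$ is extreme for*
$$a=\mathbb P\Big(\frac{r_1+r_2}{q+1}+\frac{1-r_2}q,\ \ \frac{r_1+r_2}{q+1}\Big).$$

The case $q=1$ is [9, Theorem 23].

### 6.2 Many rows

Now let $m\ge2$, $n=m+1$ and $r_i=i/n$. Write the mixing set as $z_i+y_0-y_i=r_i$ for $1\le i\le m$, with $y\ge0$ and $z$ integer. Eliminating $z$ from the mixing inequality $y_0\ge\frac1n\sum_i(1-z_i)$ of [12] gives
$$\frac2m\sum_{i=0}^my_i\ge1.\tag{10}$$
Indexing the columns from 0, we have $w^0=\mathbf 1$, $w^i=-e^i$ and $\beta=\frac2m\mathbf 1$. The simplex $P(\pi)$ is maximal lattice-free, since the $n$ points $(0,\dots,0,1,\dots,1)$ lie in the relative interiors of its $n$ facets.

The next proof compares volumes, as is done for the trivial fill-in in [10], [5] and [1].

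**Theorem 17.** *Let $r_i=i/(m+1)$, and let $\pi$ be given by (10). If $(\phi^{a_1,\dots,a_k},\pi)$ is minimal for $MI(I^m,\mathbb R^m,r)$, then*
$$k\ \ge\ \frac{(\ln4-1)\,m}{\ln(m+1)}-1.$$

*Proof.* **Claim 1.** *$\phi\le1$.*

Given $u$, put $u_0=0$. For each $j\in\{0,\dots,m\}$, let $y^j_i$ be the fractional part of $u_j-u_i$. Then $y^j\ge0$ and $\mathbb P(Wy^j)=u$. Since $y^j_j=0$ and $y^j_i+y^i_j\le1$, the average of $\beta\cdot y^j$ over $j$ is at most $\frac2m\cdot\frac1n\binom n2=1$.

**Claim 2.** *If $y\in E^*$, then $ny\in E$.*

Here $\rho=\frac1n(m,m-1,\dots,0)$. The lattice $L$ is contained in $\frac1n\mathbb Z^n$ and contains every integer vector with sum zero. Let $y'$ be obtained by rounding each coordinate of $y$ down to a multiple of $1/n$.

If $\rho-y'-\ell>0$ for some $\ell\in L$, then all coordinates of this vector are at least $1/n$. So $\rho-y-\ell>0$, contrary to $y\in E^*$. Hence $y'\in E^*$, and Claim 1 gives $\beta\cdot y'\ge0$. Thus $ny'$ is an integer vector with nonnegative sum, and so it lies in $E$. Since $ny\ge ny'$, the claim follows.

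Let $\psi=\phi^{a_1,\dots,a_k}$. Choose $\hat a_j$ so that $\mathbb P(W\hat a_j)=a_j$ and $\beta\cdot\hat a_j$ is the $j$th lifting coefficient. Then $\hat a_j\in M(\psi)\subseteq E^*$, so $n\hat a_j\in E$ by Claim 2. Repeated use of Lemma 5(1) gives
$$M(\psi)=\bigcup_{0\le l_1,\dots,l_k<n}\Big(\sum_jl_j\hat a_j+E\Big).$$
The lifting coefficients are nonnegative, so $\{u\mid\psi(u)\le\frac12\}$ is covered by $n^k$ translates of $\{u\mid\phi(u)\le\frac12\}$.

By (1), the first of these sets has volume at least $\frac12$. The second is the image under $\mathbb P$ of the simplex with vertices $\frac m4w^i$, whose volume is $n(m/4)^m/m!$. Using $m!\ge2(m/\mathrm e)^m$, we obtain
$$\frac12\ \le\ n^{k+1}\,\frac{(m/4)^m}{m!}\ \le\ \frac12\,n^{k+1}\Big(\frac{\mathrm e}4\Big)^m.$$
Taking logarithms gives the result. □

## 7 Discussion

Dey and Wolsey [9, Section 6] ask whether a fixed number of lifted variables, followed by fill-in, can produce a strong inequality. If strong means minimal or extreme, the answer depends on the number of rows. For maximal lattice-free triangles, two variables suffice and are sometimes necessary, by Corollary 15. When the number of rows grows, Theorem 17 shows that no fixed number suffices, even for mixing inequalities.

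For triangles, no lifting problem has to be solved. The three ratios $\kappa_i$ decide which case applies, and the points and their coefficients are given by Theorems 11 and 14. Subadditivity also needs no case analysis, because the epigraphs are closed under addition by construction and only their symmetry has to be checked.

Theorem 10 describes all the minimal liftings of a Type 3 triangle, but it does not decide which of them are extreme. We have not treated quadrilaterals. Theorem 17 concerns equally spaced right-hand sides only, and we do not know whether its order of growth is best possible.
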